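# Fairness Without Singletons: A Recourse Trichotomy in Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online correlation clustering, the nodes of a graph arrive one by one, and an algorithm maintains a near-optimal clustering in which no protected group exceeds its quota. Balkanski, Chatzitheodorou and Maggiori (2025) showed that a constant competitive ratio needs only $O(\log n)$ cluster changes per node, just as it does without fairness. Their model declares every singleton cluster fair. We remove this exemption and classify the resulting recourse for every system of protected attributes and quotas. There are three regimes. If a single attribute has exactly prescribed proportions, the recourse is $\Theta(\log n)$. If several attributes do, then, with one exception, every constant ratio requires polynomial recourse, although any positive exponent is attainable. If the quotas leave any slack, the recourse is linear. In particular, loosening the quotas can raise the recourse exponentially.

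**Keywords:** fairness, correlation clustering, online algorithms, recourse

## 1. Introduction

When clusters determine how people are treated, two requirements arise besides accuracy. Protected groups should be properly represented in each cluster, and nobody should be reassigned too often as the population grows. We study these requirements in correlation clustering, where each pair of nodes is marked similar or dissimilar and a clustering pays for the pairs it gets wrong.

Offline, group representation in clustering goes back to Chierichetti et al. (2017), and in correlation clustering to Ahmadian et al. (2020) and Ahmadi et al. (2020). These works constrain every cluster. For $\ell$ disjoint groups with exact proportions, Chakraborty et al. (2025) obtain ratio $O(\ell^{3.81})$, and $O(\ell^{1.6}\log^{2.81}\ell)$ when the proportions are equal. Ahmadian and Negahbani (2023) handle general quotas by allowing a $(1+\rho)$ violation and exempting singleton clusters.

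Online, irrevocable decisions force ratio $\Omega(n)$ (Mathieu et al., 2010). A constant ratio becomes possible with *recourse*, and $\Theta(\log n)$ reassignments per node is the right amount (Cohen-Addad et al., 2022). The work closest to ours, by Balkanski et al. (2025), attains the same bounds under the fairness notion of Ahmadian and Negahbani. In this sense fairness is cost-free.

That algorithm repairs an unfair cluster by breaking it into singletons. A singleton, however, consists entirely of one group. If clusters are teams or classes, or if being left alone is itself a disadvantage, this repair is unavailable. We therefore ask:

*Is fairness still cost-free when every node must belong to a cluster that meets the quotas?*

To our knowledge this question has not been studied. Suppose that each node has one color for each protected attribute. Call an attribute *tight* if the quotas of its colors sum to $1$, so that they prescribe exact proportions, and *loose* if they sum to more. Whenever a fair clustering exists, we require one, and we compare it with the best one.

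**Theorem** *Fix the attributes and their quotas, and do not exempt singletons.*

1. *Suppose there is just one attribute and it is tight, or there are just two and both have quotas $(\frac12,\frac12)$. Then a constant ratio is achievable with $O(\log n)$ recourse per node, and $\Omega(\log n)$ is necessary.*
2. *For every other system of tight attributes and every $\delta>0$, a constant ratio is achievable with recourse $O(n^\delta)$. However, each constant ratio $c$ requires recourse $n^{\Omega(1/c)}$.*
3. *If some attribute is loose, every constant ratio requires recourse $\Omega(n)$, matching the trivial upper bound.*

Thus capping two groups at 50% each costs logarithmic recourse, while capping them at 51% each costs linear recourse. The reason is that slack also strengthens the optimum against which we compete. Part 3 survives a $(1+\rho)$ violation. It also shows that an algorithm with logarithmic recourse must sometimes exempt $\Omega(n/\log n)$ nodes from the quotas.

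For one tight attribute we determine the dependence on the quotas as well. If $k$ is their least common denominator, our algorithm has ratio $O(k)$ and recourse at most $20\log n+25$, with no fairness violation. Ratio $k-2$ already requires recourse $\Omega(\sqrt n/k)$. For $\ell$ equal groups our ratio is $O(\ell)$, which is below the offline ratio quoted above.

**Technical overview.** We maintain stable near-cliques and keep a fair part of each one together. The remaining nodes form a *pool*, which must be divided into small fair clusters. The difficulty is that a node leaving the pool displaces others, and nothing in their own neighborhoods pays for these moves. We therefore rank nodes by how often they have been displaced, and ensure that an update never displaces a node of higher rank. With one attribute, sorted arrays achieve this for any number of ranks. With several attributes we use a decomposition lemma from stochastic integer programming, and the cluster size grows with the number of ranks. The lower bound in part 2 shows that some growth is unavoidable.

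## 2. Problem Statement and Preliminaries

**Correlation clustering.** Similar pairs are the edges of a graph. A *disagreement* of a clustering is an edge between clusters or a non-edge inside a cluster, and the cost is the number of disagreements. We write $N(v)$ for the neighborhood of $v$, including $v$, and $d(v)=|N(v)|$. Logarithms are binary.

**Fairness.** The *type* of a node is its tuple of colors, one per attribute. Any tuple may occur. Color $i$ has node set $V_i$ and quota $a_i\in(0,1]$. A set $S$ is *fair* if $|S\cap V_i|\le a_i|S|$ for all $i$, and *$\rho$-fair* if this holds with $(1+\rho)a_i$ in place of $a_i$. There is no exception for $|S|=1$. A clustering is fair if all its clusters are.

We assume that a nonempty fair set exists, and that each attribute has a quota below $1$, since otherwise it imposes no constraint. Fair sets meet the quotas of a tight attribute with equality, so these quotas are rational. Hidden constants may depend on the quotas unless they are called absolute.

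Balkanski et al. (2025) let a node have any nonempty set of colors. Parts 1 and 3 of the theorem settle that model too. If $\sum_i a_i=1$, fair sets contain only single-colored nodes, and if $\sum_i a_i>1$, single-colored instances give the lower bound.

**Online arrival.** At each time $t\le n$, a node arrives with its type and its edges to earlier nodes. A disjoint union of fair sets is fair, so a fair clustering exists exactly when the set of arrived nodes is fair. We call such times *feasible*. Let $\mathrm{OPT}_t$ be the optimal fair cost and $\mathrm{opt}_t\le \mathrm{OPT}_t$ the optimal unconstrained cost.

**Competitive ratio and recourse.** Algorithms are deterministic. At every time, an algorithm labels the arrived nodes, and nodes with equal labels form a cluster. It is *$c$-competitive* if at every feasible time this clustering is fair and costs at most $c\cdot\mathrm{OPT}_t$. The recourse of a node is the number of steps at which its label changes. The recourse of the algorithm is the maximum over nodes and over instances with at most $n$ nodes.

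**Fairlets.** Suppose all attributes are tight. Omit one color per attribute, and let $D$ colors remain. Give node $v$ the vector with coordinates $\mathbb I\{v\in V_i\}-a_i$, scaled by a common denominator to obtain $\sigma(v)\in\mathbb Z^D$. The vectors of the types span $\mathbb R^D$, and $S$ is fair exactly when $\sigma(S):=\sum_{v\in S}\sigma(v)=0$.

A *fairlet* is a minimal nonempty fair set. Every fair set splits into fairlets. By Dickson's lemma (antichains in $\mathbb N^m$ are finite), fairlets have a maximum size $k$. They have at least two nodes. We call the vector of type counts of a fairlet its *shape*.

The systems in part 1 are *simple*, meaning that distinct shapes use disjoint sets of types. With one attribute, the only shape has $a_ik$ nodes of color $i$. With two $(\frac12,\frac12)$ attributes, the shapes are $\{00,11\}$ and $\{01,10\}$.

We use the following consequence of the sensitivity theorem for integer programs.

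**Fact 1 (Cook et al., 1986)** *For each integer matrix $M$ there is a constant $K_M$ with the following property. If $Mz=b$ with $z\in\mathbb N^m$, and $Mz'=b'$ is solvable in $\mathbb N^m$, then some such solution has $\|z-z'\|_1\le K_M\|b-b'\|_1$.*

## 3. The Algorithm

In Sections 3–5 all attributes are tight. The algorithm has three components. DECOMPOSE ignores colors and finds near-cliques. PACK selects fairlets inside them. SEAT clusters the remaining nodes.

### 3.1. The Base Decomposition

A *bad triangle* is a triple spanning exactly two edges. Pair-disjoint bad triangles give a standard lower bound on the optimum (Bansal et al., 2004), and maximal packings of them were used by Veldt (2022). We use such a packing to build a variant of the agreement decomposition of Cohen-Addad et al. (2021) in which the evidence against a node only accumulates.

Set $\epsilon=1/100$. The *level* of $v$ is $\lfloor\log d(v)\rfloor$, and $\hat d(v)=2^{\lfloor\log d(v)\rfloor}$.

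**Algorithm 1** DECOMPOSE, run after each arrival

1. Extend the current family of pair-disjoint bad triangles to a maximal one. Let $F$ be the set of their pairs.
2. Call $v$ *dirty* if it lies in at least $\epsilon\hat d(v)$ pairs of $F$. Permanently *mark* every present edge that is in $F$ or has a dirty endpoint.
3. Call $v$ *active* if it has fewer than $\epsilon\hat d(v)$ marked edges.
4. For active $u,v$, write $u\approx v$ if $|N(u)\triangle N(v)|\le\frac23\min\{d(u),d(v)\}$.

An inactive node can become active only when its level rises. A *deactivation* is a pair $(v,t)$ such that $v$ is active at time $t-1$ and inactive at time $t$. The next lemma is proved in Appendix A. Its second part plays the role of the stability lemma of Cohen-Addad et al. (2022).

**Lemma 2** *The following hold with absolute constants.*

1. *The relation $\approx$ is an equivalence relation. If $u,v$ lie in a class $C$, then $d(u)\le2d(v)$ and $|C|\le2d(u)$.*
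2. *Two nodes active at both $t-1$ and $t$ are equivalent at $t$ if and only if they are equivalent at $t-1$.*
3. *The clustering $\mathcal B_t$ into classes and inactive singletons costs $O(\mathrm{opt}_t)$.*
4. *The sum of $d_{t'}(v)$ over all deactivations $(v,t')$ with $t'\le t$ is $O(\mathrm{opt}_t)$.*

By part 2, a class containing a node that was active at the previous step can inherit the label of that node's class. Other classes receive fresh labels.

### 3.2. The Algorithm Skeleton

We maintain disjoint fairlets, called *blocks*, each contained in a class. Nodes outside the blocks form the *pool*. SEAT partitions the pool into *tables*, whose labels differ from all class labels.

**Algorithm 2** The main algorithm, at time $t$

1. Insert the new node into the pool and run DECOMPOSE.
2. Run PACK. Report every insertion into or deletion from the pool to SEAT, including the one in step 1.
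3. Give each node in a block the label of its class, and each pool node the label of its table.

At a feasible time the pool is fair. SEAT will ensure that every table is then fair, so the output is fair.

### 3.3. The Subroutines

**PACK** uses tickets to limit how often a node enters a block. A node holds at most one ticket.

**Algorithm 3** PACK

1. Give a ticket to the new node and to each node whose level has just risen.
2. Dissolve each block that contains an inactive node, returning its nodes to the pool.
3. While some class contains a fairlet of pool nodes that all hold tickets, make this fairlet a block and take away their tickets.

By Lemma 2, a surviving block stays inside one class and keeps its label.

**SEAT** has two implementations. The general one is in Appendix B. For simple systems, we keep the pool nodes of each type in a *row*, where they occupy seats $1,2,\dots$ without gaps. For a shape with $p_\tau$ nodes of type $\tau$, its $j$-th table consists of seats $(j-1)p_\tau+1,\dots,jp_\tau$ in each row $\tau$. When the pool is fair, each table is empty or a fairlet.

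Each node has an integer *rank* and a *counter*. Both start at $0$ and are retained while the node is outside the pool. Ranks may become negative. Each row is sorted by non-increasing rank. Size classes in an array are used in a related way by Bender et al. (2009), and the swap below is the one from adaptive Huffman coding (Knuth, 1985).

**Algorithm 4** SEAT for simple systems

- *Delete $x$.* Vacate its seat. Go through the ranks $j\le\mathrm{rank}(x)$ present in the row, in decreasing order. Move the last node of rank $j$ into the vacancy if it sits after the vacancy. Finally, decrease the rank of $x$ by one.
- *Insert $x$.* Decrease its rank by one and open a seat at the end of the row. Go through the ranks $j<\mathrm{rank}(x)$ present in the row, in increasing order, moving the first node of rank $j$ into the vacancy. Put $x$ in the last vacancy.
- In both operations, increment the counter of each moved node other than $x$.
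- Then, while some node $y$ has counter $5$, *promote* it. Let $z$ be the first node of its rank in the row. If $z\ne y$, swap them and increment the counter of $z$. Increase the rank of $y$ by one and reset its counter to $0$.

These operations keep each row sorted and free of gaps.

## 4. Analysis of the Recourse

**Theorem 3** *For simple systems, Algorithm 2 has recourse at most $20\log n+25$. For any tight system and fixed $\delta>0$, it can be implemented with recourse $O(n^\delta)$ and tables of constant size.*

The proof rests on two lemmas about SEAT. In both, each of $n$ nodes is inserted or deleted at most $s$ times in total.

**Lemma 4** *Algorithm 4 moves each node at most $6(s+\log n)+4$ times, apart from its own insertions and deletions.*

**Lemma 5** *For any tight system and fixed integer $L\ge1$, given $n$ and $s$, SEAT can maintain tables of constant size that are fair whenever the pool is fair, with recourse $O(sn^{1/L})$.*

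**Proof of Theorem 3.** A node receives at most $1+\log n$ tickets, so it joins at most that many blocks. We may therefore take $s=2\log n+3$. Its label is constant while it stays in a block. For simple systems, Lemma 4 bounds its recourse by $s+6(s+\log n)+4=20\log n+25$.

In general, apply Lemma 5 with $L>1/\delta$. If $n$ is unknown, restart SEAT whenever $t$ is a power of two, using $2t$ in place of $n$. The bounds for the phases sum geometrically. ∎

We prove Lemma 4 now and defer Lemma 5 to Appendix B.

**Proof of Lemma 4.** An insertion or deletion increments at most one counter per rank. A promotion removes a node with counter $5$ from a rank and creates at most one such node there. Hence each rank contains at most one node with counter $5$, and no counter exceeds $5$.

Consider the potential
$$\Phi=\sum_v2^{\mathrm{rank}(v)}\bigl(4+\mathrm{counter}(v)\bigr),$$
summed over all $n$ nodes. Initially $\Phi=4n$.

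Suppose a node of rank $j$ is inserted or deleted. Its term halves, and so falls by at least $2^{j+1}$. The displaced nodes have distinct ranks at most $j$, so their terms rise by less than $2^{j+1}$ in total. In a promotion from rank $j$, the term of $y$ falls from $9\cdot2^j$ to $8\cdot2^j$, and the term of $z$ rises by at most $2^j$.

Thus $\Phi\le4n$ after every operation, and no rank exceeds $\log n$. In particular, the promotion loop terminates. A node's rank decreases at most $s$ times, so it is promoted at most $s+\log n$ times. Each promotion accounts for five counter increments and at most one swap of its own. At most four increments remain at the end. ∎

## 5. Analysis of the Competitive Ratio

**Theorem 6** *With either implementation of SEAT, Algorithm 2 is $O(1)$-competitive. For one attribute its ratio is $O(k)$, with an absolute constant.*

Fix a feasible time $t$. For a class $C$, let $U_C$ be its set of pool nodes. Call an active pool node *stranded* if it has no ticket, and call the last block it belonged to its *origin*. Let $e(C)$ be the number of distinct origins of stranded nodes in $C$. The following lemmas charge stranded nodes to deactivations, and the rest of $U_C$ to the distance of $C$ from fairness.

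**Lemma 7** $\sum_C|C|\,e(C)=O(\mathrm{opt}_t)$, *with an absolute constant.*

**Lemma 8** *There is a constant $\kappa$ such that $|U_C|\le\kappa\,(|C\triangle O|+e(C))$ for every class $C$ and every fair set $O$. For one attribute we may take $\kappa=k$.*

**Proof of Theorem 6.** As in Chakraborty et al. (2025), we pass through the distance between two clusterings. Let $B_v$ and $O_v$ be the clusters of $v$ in $\mathcal B_t$ and in an optimal fair clustering. A pair on which these clusterings differ is a disagreement of one of them. By Lemmas 2 and 7,
$$W:=\sum_v|B_v\triangle O_v|+\sum_C|C|\,e(C)=O(\mathrm{OPT}_t).$$

Apply Lemma 8 with $O=O_v$ and sum over active $v$. This gives $\sum_C|C||U_C|\le\kappa W$.

The pool has at most $W$ nodes. Indeed, an inactive $v$ has $|B_v\triangle O_v|\ge1$ because $|O_v|\ge2$, and a node $v\in U_C$ has $|B_v\triangle O_v|+e(C)\ge1$ by Lemma 8.

A disagreement of our output that is not a disagreement of $\mathcal B_t$ is either an edge inside a class with an endpoint in the pool, or a non-edge inside a table. If tables have size at most $\beta$, our cost is therefore at most $\mathrm{cost}(\mathcal B_t)+(\kappa+\beta)W$. For one attribute, $\kappa=\beta=k$. ∎

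**Proof of Lemma 7.** Let $X$ be an origin, formed at time $t_0$ and dissolved by a deactivation $(v,t_1)$, where $t_0<t_1\le t$. Let $w$ be stranded with origin $X$. It has received no ticket since $t_0$, so its level is constant on $[t_0,t]$. It is active at $t$, so it was active throughout this interval.

By Lemma 2(2), all such nodes $w$ now lie in a single class $C$. Moreover,
$$|C|\le2d_t(w)\le4d_{t_1-1}(w)\le8d_{t_1-1}(v)\le8d_{t_1}(v).$$
Distinct origins have distinct deactivations, so Lemma 2(4) finishes the proof. ∎

**Proof of Lemma 8.** Write $e=e(C)$, and let $T\subseteq U_C$ be the ticket holders. By step 3 of PACK, $T$ has no nonempty fair subset. The set $U_C\setminus T$ is covered by $e$ fairlets. Since blocks and $O$ have sum zero,
$$\sigma(T)=\sigma(C)-\sigma(O)-\sigma(U_C\setminus T),$$
and this vector has norm $O(|C\triangle O|+e)$.

Let $x$ count the types in $T$, and let the columns of $A$ be the type vectors. Consider the system $Az=b$, $z+z'=x$ in nonnegative integers. For $b=\sigma(T)$ it has the solution $z=x$. For $b=0$ its only solution has $z=0$. Fact 1 gives $|T|=O(\|\sigma(T)\|_1)$, which proves the first claim.

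For one attribute, put $p_i=a_ik$. Let $C$ contain $h$ blocks, and let $|O|=mk$. Some color $i$ has fewer than $p_i$ nodes in $T$. Hence
$$p_im\le|C\cap V_i|+|O\setminus C|<p_i\,(h+e+1+|O\setminus C|),$$
so $m-h\le e+|O\setminus C|$. Finally, $|U_C|=|C|-hk\le|C\setminus O|+(m-h)k\le k(|C\triangle O|+e)$. ∎

## 6. Lower Bounds

All our instances are disjoint unions of cliques, so without fairness they have zero cost and need no recourse. We repeatedly use one observation.

**Lemma 9** *In a disjoint union of cliques, call $(u,x)$ a $\Lambda$-pair if $x$ lies in a clique of size at least $\Lambda$ that does not contain $u$. Putting one $\Lambda$-pair together costs at least $\Lambda$. Putting each of $M$ disjoint $\Lambda$-pairs together costs at least $M\Lambda/2$.*

**Proof** Let $z$ lie in the clique of $x$. If $z$ is in the pair's cluster, then $uz$ is a disagreement, and otherwise $xz$ is. A disagreement touches at most two of the disjoint pairs. ∎

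### 6.1. Loose Quotas

**Theorem 10** *Let color $1$ belong to a loose attribute, and fix $\rho\ge0$ with $(1+\rho)a_1<1$. Suppose that, at every feasible time, an algorithm pays at most $c\cdot\mathrm{OPT}_t$ and leaves at most $q$ nodes outside $\rho$-fair clusters. If $n$ is at least a sufficiently large constant times $(q+1)c^2$, its recourse is $\Omega\bigl(n/((q+1)c^3)\bigr)$.*

The idea is to create nodes that need a host cluster, and to let cheap hosts appear and become expensive repeatedly.

**Proof** Put $\gamma=1-(1+\rho)a_1$. For each attribute choose a rational distribution on its colors that respects the quotas, strictly so for the attribute of color $1$. A *batch* consists of $g_0$ nodes of color $1$ that follow these distributions in the other attributes. A *unit* consists of $g\ge g_0$ nodes that follow them in all attributes. Choose the constant $g$ so large that any positive number of units together with one batch is fair.

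Set $P=2(q+1)$. Let $S$ and $\Lambda$ be the least multiples of $g$ with $S\ge32cg/\gamma$ and $\Lambda\ge16cS/\gamma$. Begin with a set $U$ of $m=Pg_0$ isolated nodes forming $P$ batches. Add $P$ *old* cliques of size $S$, made of units. Then repeat the following round $R$ times.

- (A) Add $P$ new cliques of one unit each. Placing one batch with each shows that $\mathrm{OPT}\le2mg$.
- (B) Grow these cliques to size $\Lambda$ by adding units. Placing one batch with each old clique shows that $\mathrm{OPT}\le2mS$.

After (B), at least $m/2$ nodes of $U$ lie in $\rho$-fair clusters. Such a cluster with $j$ nodes of $U$ has at least $\gamma j$ nodes without color $1$. So there are at least $\gamma m/2$ disjoint co-clustered pairs $(u,x)$ with $u\in U$ and $x\notin U$. By Lemma 9, at most $4cmS/\Lambda\le\gamma m/4$ of them have $x$ in a clique of size $\Lambda$. At least $\gamma m/4$ therefore have $x$ in an old clique.

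By Lemma 9 again, at most $4cmg/S\le\gamma m/8$ of these last pairs were together after (A). Each round thus causes at least $\gamma m/8$ label changes among the at most $2mS$ initial nodes. One of them has recourse at least $\gamma R/(16S)=\Omega(R/c)$. The instance has $O((q+1)c^2R)$ nodes. ∎

### 6.2. Several Tight Attributes

For the rest of the section, all attributes are tight. To *retire* an isolated node, we add nodes that complete it to a fair clique of size $\Theta(ckz_{\max})$ and at least $ckz_{\max}$. Here $z_{\max}$ bounds the number of isolated nodes present at any time. This is possible for every type, using the product of the quota distributions.

A *checkpoint* is a time at which the graph consists of such cliques and a fair set of $z$ isolated nodes. Splitting that set into fairlets shows that a $c$-competitive algorithm pays at most
$$cz(k-1)/2.\tag{1}$$
By Lemma 9, the isolated nodes then form fair clusters among themselves.

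**Theorem 11** *For a tight system not listed in part 1 of the main theorem, every algorithm with constant ratio $c$ has recourse $n^{\Omega(1/c)}$.*

The construction uses the following lemma, proved in Appendix C.

**Lemma 12** *For such a system, there are nonempty multisets of types $X_j,Q_j$ $(j\ge1)$, of bounded size, such that $X_j\cup Q_j$ has no nonempty fair subset and $\sigma(X_{j+1}\cup Q_{j+1})=\sigma(Q_j)$.*

Here and below, unions of multisets add multiplicities.

**Proof of Theorem 11.** Choose $X_0$ so that $X_0\cup X_1\cup Q_1$ is fair. Then $X_0\cup\dots\cup X_j\cup Q_j$ is fair for every $j\ge1$. Let $g$ bound the sizes of all $X_j$ and $Q_j$, and put $m=\lceil gck\rceil$.

Copies of $X_0$ and $X_1$ arrive as isolated nodes, and then we run PLAY$(1)$. The procedure PLAY$(j)$ performs $R$ iterations of two steps.

1. Add an isolated copy of $Q_j$, which creates a checkpoint. Then retire it.
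2. If $j<m$, add an isolated copy of $X_{j+1}$, run PLAY$(j+1)$, and retire the copy.

For constant $c$, the instance has $O(R^m)$ nodes. It suffices to refute the assumption that every node has recourse below $R/(2g)$.

Under this assumption, there is an iteration $I_1$ of PLAY$(1)$ during which no node of $X_0\cup X_1$ changes label. Inside $I_1$ there is an iteration $I_2$ of PLAY$(2)$ during which the current copy of $X_2$ does not change labels. Continue in this way to $I_m$.

We claim that at the checkpoint of $I_j$, every cluster of isolated nodes meets $X_0$. Such a cluster is fair, so it is not contained in $X_j\cup Q_j$. It therefore meets some $X_i$ with $i<j$. If $i\ge1$, then by induction each node of $X_i$ shared a label with a node of $X_0$ at the checkpoint of $I_i$, and neither label has changed since. This proves the claim.

At the checkpoint of $I_m$, there are $z>gck$ isolated nodes in at most $g$ clusters. The cost is at least $z(z/g-1)/2>cz(k-1)/2$, contradicting (1). ∎

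The instances in Theorems 10 and 11 are fixed in advance. These bounds therefore hold even for algorithms that know the future.

### 6.3. One Tight Attribute

Finally, we show that both of our guarantees for one attribute have the optimal order.

**Theorem 13** *Suppose there is one attribute and it is tight.*

1. *Every $c$-competitive algorithm has recourse at least $\frac18\log\frac{n}{(ck)^3}-O(1)$.*
2. *If $k\ge3$ and $n\ge3k^4$, every $(k-2)$-competitive algorithm has recourse $\Omega(\sqrt n/k)$.*

*The constants are absolute. Part 1 also applies to two $(\frac12,\frac12)$ attributes, by using only the types $00$ and $11$.*

**Proof** (1) Start with $m$ fairlets of isolated nodes, where $m$ is a power of two. Call nodes of color $1$ red and all others blue. Let $\Psi$ be the average recourse so far of the isolated red nodes, plus that of the isolated blue nodes.

At a checkpoint, split each cluster of isolated nodes into fairlets, list the fairlets cluster by cluster, and cut the list in half. At most one label occurs in both halves. We may keep the red nodes of the first half and the blue nodes of the second, or the reverse. Both choices are fair, and their values of $\Psi$ average to the current value. Keep the choice with the larger value and retire the other nodes.

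Suppose $z\ge4ck$ isolated nodes remain at the new checkpoint. A cluster containing half of them would cost at least $z(z-2)/8$, which exceeds (1). Apart from the shared label, no label was previously held by both a red and a blue survivor. So in every other cluster, either all red nodes or all blue nodes have changed label. A fair cluster of size $x$ contains an $x/z$ fraction of each kind. Hence $\Psi$ grows by at least $1/2$.

We can do this $\lfloor\log(m/4c)\rfloor$ times, so some node has recourse at least $\frac14\log(m/c)-O(1)$. The instance has $O(ck^3m^2)$ nodes, which gives the bound.

(2) Let $R\ge k$ and $S=kR$. A *partial fairlet* is a fairlet with one node of color $1$ removed. Start with an isolated node $u$ of color $1$ and a fair clique $H$ of size $S$. Repeat the following $R$ times, noting that $|H|\le2S$ throughout.

- (A) Add a partial fairlet as a new clique $Y$.
- (B) Grow $Y$ into a fair clique of size $2kS$, and add a partial fairlet to $H$.
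- (C) Add a node of color $1$ to $H$.

After (A), placing $u$ with $Y$ shows that $\mathrm{OPT}\le k-1$. The algorithm pays less than $k^2\le S$, so by Lemma 9 it separates $u$ from every node of $H$.

After (B), placing $u$ with $H$ shows that $\mathrm{OPT}\le|H|$. The algorithm pays less than $2kS$, so $H\cup\{u\}$ is a union of fair clusters. If there were two or more, they would cut $H$ into two parts of size at least $k-1$. This costs at least $(k-1)(|H|-k+1)>(k-2)|H|$. Hence $u$ is together with all of $H$.

So $u$ and a fixed initial node of $H$ switch between together and apart $2R-1$ times, and one of them has recourse at least $R$. The instance has at most $3k^2R^2$ nodes. ∎

Theorems 3, 6, 10, 11 and 13 together prove the main theorem. In the middle regime, we have not determined the best exponent as a function of $c$.

## Appendix A. Structural Properties of the Base Decomposition

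**Proof of Lemma 2.** Write $\Delta(u,v)=|N(u)\triangle N(v)|$. Let $uv$ be an unmarked edge, so that $uv\notin F$ and neither endpoint is dirty. Each $w\in N(u)\triangle N(v)$ forms a bad triangle with $u$ and $v$. By maximality, $uw$ or $vw$ is in $F$. Hence $\Delta(u,v)\le\epsilon(d(u)+d(v))$. The two degrees are then within a factor $2$, and
$$\Delta(u,v)\le3\epsilon\min\{d(u),d(v)\}.\tag{2}$$

Now let $u\approx v$, and let $M$ be their larger degree. Then $|N(u)\cap N(v)|\ge M/3$, while $u$ and $v$ have fewer than $2\epsilon M$ marked edges in total. So there is $x\in N(u)\cap N(v)$ such that neither $ux$ nor $vx$ is a marked edge. By (2), $\Delta(u,v)\le3\epsilon d(u)+3\epsilon d(x)\le9\epsilon d(u)$. By symmetry,
$$\Delta(u,v)\le9\epsilon\min\{d(u),d(v)\}.\tag{3}$$
If $u$ and $v$ are distinct and non-adjacent, then $u,x,v$ is a bad triangle whose two edges are unmarked. In that case $uv\in F$.

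*Part 1.* By (3), related nodes have degrees within a factor $2$. If $u\approx v\approx w$, then $\Delta(u,w)\le18\epsilon d(v)\le36\epsilon\min\{d(u),d(w)\}$, so $u\approx w$. Each member of the class $C$ of $u$ lies in $N(u)$ or forms a pair of $F$ with $u$. An active node is not dirty, since a dirty node has degree at least $2$ and all its edges marked. Hence $|C|\le(1+\epsilon)d(u)$.

*Part 2.* Let $u\ne v$, and let $m$ be their smaller degree at time $t-1$. One arrival increases $\Delta(u,v)$ and each degree by $0$ or $1$. If $u\approx v$ at $t-1$, then (3) forces $m\ge2$, and $\Delta_t\le9\epsilon m+1\le\frac23m$. If $u\approx v$ at $t$, then $\Delta_{t-1}\le9\epsilon(m+1)\le\frac23m$.

*Part 3.* Every clustering has a disagreement in each bad triangle, so $|F|\le3\,\mathrm{opt}_t$. At the last time a node was dirty, its degree was at most $2/\epsilon$ times its number of pairs in $F$. Hence at most $(1+4/\epsilon)|F|$ edges are marked.

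Non-edges inside a class lie in $F$. By (2), an edge cut by $\mathcal B_t$ is marked or has an inactive endpoint. The degree of an inactive node is at most $2/\epsilon$ times its number of marked edges. The total cost is therefore $O(|F|)$.

*Part 4.* The deactivations of a node $v$ occur at distinct levels. Their degrees thus sum to at most $4\hat d(v)$, evaluated at the last of them. This is at most $4/\epsilon$ times the number of marked edges at $v$. Sum over $v$. ∎

## Appendix B. Seating with Several Attributes

We need to split a vector into pieces without knowing which nodes will realize it. The next lemma is a Lipschitz form of a lemma of Klein (2020), and its cone argument follows the approach of Cslovjecsek et al. (2021, Theorem 4.1).

**Lemma 14** *Let $A\subset\mathbb Z^D$ be finite and span $\mathbb R^D$. There are a finite set $A'\subset\mathbb Z^D\setminus\{0\}$ and multisets $\mathrm{split}(b)$ over $A'$, for $b\in\mathbb Z^D$, with these properties.*

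1. *The multiset $\mathrm{split}(b)$ sums to $b$, and $\mathrm{split}(0)$ is empty.*
2. *The multisets $\mathrm{split}(b)$ and $\mathrm{split}(b')$ differ in $O(\|b-b'\|_1)$ elements.*
3. *Every multiset over $A$ with sum $b$ can be partitioned into one part of sum $w$ for each element $w$ of $\mathrm{split}(b)$, and a possibly empty part of sum zero.*

**Proof** Let $J$ be the number of bases $B\subseteq A$. Refine the arrangement of linear hyperplanes spanned by vectors of $A$ to a complete rational simplicial fan. Each $\mathrm{cone}(B)$ is a union of cones of this fan. On each ray of the fan, choose an integer vector $r$ such that $B^{-1}r$ is integral for every basis $B$.

Write $b=\sum_r\lambda_r(b)\,r$ in the smallest cone of the fan that contains $b$. The map $\lambda$ is continuous and piecewise linear, hence Lipschitz. Let $\mathrm{split}(b)$ contain $\max\{0,\lfloor\lambda_r(b)\rfloor-J\}$ copies of each $r$, together with the remainder of $b$ if it is nonzero. Remainders are bounded integer vectors, so $A'$ is finite, and properties 1 and 2 follow.

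For property 3, let $y\in\mathbb N^A$ satisfy $Ay=b$, and suppose $\lambda_r(b)\ge J+1$. The point $y$ dominates a convex combination of the vertices of $\{z\ge0:Az=b\}$, and there are at most $J$ vertices. So $y\ge B^{-1}b/J$ for some basis with $b\in\mathrm{cone}(B)$, where we pad vectors with zeros.

This cone contains every $r'$ with $\lambda_{r'}(b)>0$. Therefore
$$y\ \ge\ \frac{\lambda_r(b)}{J}\,B^{-1}r\ \ge\ B^{-1}r\ \ge\ 0.$$
Remove the sub-multiset $B^{-1}r$, whose sum is $r$. This lowers $\lambda_r$ by one and leaves the other coefficients unchanged. Repeat until every coefficient is below $J+1$. What is left sums to the remainder. ∎

**Proof of Lemma 5.** Each node has a rank in $\{0,\dots,L\}$ and a counter. Both start at $0$ and are retained outside the pool. Let $P_j$ be the pool nodes of rank $j$, and let $b_j$ be the sum of $\sigma$ over pool nodes of rank greater than $j$.

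*Vouchers.* We define multisets $W_{-1},\dots,W_L$ of vectors, called vouchers, where $W_j$ sums to $-b_j$. Let $W_{-1}$ consist of $\|b_{-1}\|_1$ signed unit vectors. For $j\ge0$, apply Lemma 14 to the type vectors together with the finitely many possible values of vouchers in $W_{j-1}$. Call the resulting map $\mathrm{split}_j$, and set $W_j=\mathrm{split}_j(-b_j)$. Then $W_j$ depends only on nodes of rank greater than $j$, and $W_L$ is empty.

*Groups.* The multiset $P_j\cup W_{j-1}$ sums to $-b_j$. By Lemma 14, it splits into one *group* for each voucher of $W_j$, with that voucher as its sum, and some *root groups* of sum zero. By repeatedly splitting off minimal zero-sum subsets, we may assume that each group is an inclusion-minimal nonempty multiset with its sum. Dickson's lemma then bounds the group sizes by a constant. At each rank $j$ we maintain a partition into such voucher groups and root groups, of size at most this constant.

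*Tables.* The parent of the group for a voucher $w\in W_j$ is the group of rank $j+1$ that contains $w$. This defines a forest of constant depth and degree. The nodes in one tree form a table, labeled by the identity of its root group. Tables thus have constant size. Add up the equations for the sums of the groups in a tree. All vouchers cancel except those of $W_{-1}$. When the pool is fair, $W_{-1}$ is empty, so every table is fair.

*Updates.* Inserting or deleting a node of rank $j$ leaves the partitions at ranks above $j$ valid. At each rank $i\le j$, it changes $P_i$, $W_{i-1}$ and $W_i$ in $O(1)$ elements, by Lemma 14(2).

There are finitely many possible compositions of a group. The numbers of groups of each composition solve an integer system with a fixed matrix, whose right-hand side counts the types in $P_i$ and the voucher values in $W_{i-1}$ and $W_i$. This system is always solvable, as shown above. By Fact 1, we can repair the partition by replacing $O(1)$ groups.

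A node changes label only if its group, or an ancestor of its group, is replaced. So there is a constant $\Gamma$ such that an update at rank $j$ relabels at most $\Gamma$ other nodes, all of rank at most $j$. We increment their counters.

*Promotions.* Let $K=\lfloor\Gamma(s+2L)n^{1/L}\rfloor+1$. While a node of rank below $L$ has counter at least $K$, delete it, reinsert it one rank higher, and reset its counter. Ranks never decrease, so each node is the subject of at most $s+2L$ updates.

Let $n_j$ be the number of nodes that ever reach rank $j$. A node that reaches rank $j+1$ received at least $K$ increments while at rank $j$. Each came from an update of a node that had reached rank $j$. Hence
$$Kn_{j+1}\le\Gamma(s+2L)\,n_j.$$
Since $n_0\le n$, we get $n_L<1$, and no node reaches rank $L$.

Consider the time steps at which a given node changes label. At most $s+2L$ of them contain an update of that node. Each of the others raises its counter without causing its promotion, which happens fewer than $K$ times per rank. Its recourse is at most $s+2L+LK=O(sn^{1/L})$. ∎

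## Appendix C. Constructing the Sequences of Lemma 12

**Proof of Lemma 12.** There are at least two attributes. Let $\alpha\le\frac12$ be the smallest quota. We distinguish three cases.

*Case 1: $\alpha=\frac12$.* All attributes have quotas $(\frac12,\frac12)$, and there are at least three. Use types described by three bits, where the third bit gives the color in every attribute after the second. The vector of such a type is the sum of the vectors of its three neighbors in the cube. These neighbors contain no nonempty fair subset, because fair sets have even size and any two of them agree in a bit. Starting from any single type $Q_0$, let $Q_{j+1}$ be one neighbor of $Q_j$, and let $X_{j+1}$ be the other two.

*Case 2: $\alpha<\frac12$ and every attribute has quotas $(\alpha,1-\alpha)$.* Write $\alpha=p/w$ in lowest terms, so that $w\ge3$ and fair sets have size divisible by $w$. Use types described by two bits, where the second bit gives the color in every attribute after the first, and $1$ denotes the minority color. Two fair multisets are
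$$Z=\{p\times11,\ (w-p)\times00\},\qquad Z'=\{p\times10,\ p\times01,\ (w-2p)\times00\}.$$
Alternate between the pairs
$$(X,Q)=\bigl(Z\setminus\{00,11\},\ \{11\}\bigr),\qquad(X',Q')=\bigl(\{10,01\},\ Z'\setminus\{00\}\bigr),$$
where one copy of each listed type is removed. The sums match:
$$\sigma(X\cup Q)=-\sigma(00)=\sigma(Q'),\qquad\sigma(X'\cup Q')=\sigma(10)+\sigma(01)-\sigma(00)=\sigma(Q).$$
The multiset $X\cup Q$ has only $w-1$ elements, so it has no nonempty fair subset. A nonempty fair subset of $X'\cup Q'$ would have $w$ elements and no type $11$. It would then need $w-2p$ copies of $00$, one more than is available.

*Case 3: some attribute does not have quotas $(\alpha,1-\alpha)$.* All quotas of such an attribute are below $1-\alpha$. We can therefore choose a color, called red, with quota $\alpha$, and a different attribute whose colors $1,\dots,r$ all have quotas below $1-\alpha$. To do so, take red from an $(\alpha,1-\alpha)$ attribute if there is one, and take any color of quota $\alpha$ otherwise.

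Let $Z$ be a fair multiset following the product of the quota distributions. Let $Z_0$ be its red nodes, and let $Z_i$ be its non-red nodes of color $i$, for $1\le i\le r$. The vector $\sigma(Z_0)$ vanishes outside the attribute of red, and recoloring all of $Z_i$ red changes $\sigma(Z_i)$ by a rational multiple of $\sigma(Z_0)$. So each $\sigma(Z_i)$ is a rational combination of vectors of red types. After replacing $Z$ by a multiple, these combinations are integral.

Let $y$ be the sum of a multiset with sufficiently many copies of every red type. Then, for $0\le i\le r$, the vector $y-\sigma(Z_0\cup\dots\cup Z_i)$ is the sum of a nonempty multiset $T_i$ of red types. Cycle through the pairs $(Z_0,T_0),\dots,(Z_r,T_r)$. Consecutive sums match by construction, and the cycle closes because $\sigma(T_r)=y=\sigma(Z_0\cup T_0)$.

It remains to exclude fair subsets. The multiset $Z_0\cup T_0$ is entirely red. For $i\ge1$, a nonempty fair subset of $Z_i\cup T_i$ would have a $1-\alpha$ fraction of non-red nodes. All of them would have color $i$, which exceeds its quota. ∎
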